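\documentclass[aps,prb,amsmath,amssymb,amsfonts]{revtex4}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\M{\mathcal{M}}
\def\g{\mathfrak{g}}
\def\h{\mathfrak{h}}
\def\m{\mathfrak{m}}
\def\eps{\varepsilon}
\def\qed{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Polynomial parameterizations with unit Jacobian for sigma-models\\
on homogeneous spaces of compact semisimple groups}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Dyson--Maleev parameterization turns the nonlinear sigma-model of the
unitary class into a polynomial field theory with a flat measure. We prove that a
polynomial parameterization with unit Jacobian, without constraints or auxiliary
fields, exists for the complexification of every homogeneous space of a connected
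compact semisimple group. In algebraic terms, every affine homogeneous variety of a
complex semisimple group receives an \'etale morphism from an affine space. The
parameterization covers a dense open set, but in general it is many-to-one and does
not realize the unbroken symmetry linearly. For simply connected irreducible symmetric
spaces, we show that each of these two drawbacks can be avoided only in the Hermitian
case. An explicit formula is given for the $O(N)$ model with $N\ge4$, which includes
the $SU(2)$ chiral field. For the supersymmetric sigma-models of all ten symmetry
classes we obtain parameterizations with unit Berezinian and a polynomial metric. They
are polynomial except for two exponentials in the chiral classes and one in the smallest
models of classes CI and DIII. The construction builds on the recent counterexample to
the Jacobian conjecture.
\end{abstract}

\maketitle

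\section{Introduction}

\subsection{Polynomial form of nonlinear sigma-models}

In a nonlinear sigma-model (NLSM), the field $Q$ takes values in a curved homogeneous
space. For disordered systems, this target space is fixed by the symmetry class of the
Hamiltonian \cite{Efetov,Zirnbauer}. The action is short when written in terms of $Q$,
but perturbation theory requires unconstrained variables. The usual choices of such
variables produce infinitely many vertices, and often a Jacobian as well.

Ivanov and Skvortsov \cite{IS2008} showed that both complications can be avoided in a
wide range of models of the unitary class. The substitution
\be
Q=\begin{pmatrix} 1-b\bar b/2 & b-b\bar b b/4\\ \bar b & -1+\bar b b/2\end{pmatrix}
\label{DM}
\ee
solves the constraint $Q^2=1$, is polynomial, and has unit Jacobian. It is the analogue
of the Dyson--Maleev (DM) representation of spins \cite{DM} and had been used
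perturbatively in Refs.~\onlinecite{GRS,IS2006}. Ivanov and Skvortsov extended it to the
classes C and B/D. They regarded an extension to the orthogonal and symplectic classes as
apparently impossible, and left the chiral unitary class open.

Subsequent developments also rely on a complex structure of the target. M\"uller-Hill
\cite{MH} proved the DM integral identities for three families of ordinary Hermitian
symmetric spaces. Polynomial formulations of the models on projective spaces,
Grassmannians and flag manifolds follow from their equivalence to Gross--Neveu models
\cite{Bykov}. These results do not decide whether, for instance, the three-sphere or a
real Grassmannian has polynomial variables with a flat measure. The present paper answers
this question for all homogeneous spaces of compact groups.

\subsection{Parameterizations with unit Jacobian}

The matrix (\ref{DM}) belongs to the complexified target space, and so we work with
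complex algebraic varieties. Let $\M$ be a smooth variety of dimension $n$. By a
{\em polynomial parameterization} of $\M$ we mean a polynomial (regular) map
\be
\phi:\ \C^n\to\M
\ee
that is {\em \'etale}, i.e., has an invertible differential at every point. Its image is
a dense Zariski-open set. If $\M$ carries an algebraic volume form $\omega$, the Jacobian
of $\phi$ is a polynomial without zeros, hence a constant. After rescaling one variable,
\be
\phi^*\omega=dz_1\wedge\dots\wedge dz_n .
\label{unit}
\ee
Any action polynomial in $Q$ and its gradients then has finitely many vertices, and the
measure is flat.

\begin{theorem}\label{T:main}
Let $G$ be a connected complex semisimple group and $H$ a reductive subgroup. Then
$\M=G/H$ has a polynomial parameterization. If $H$ is connected, it can be chosen to
satisfy (\ref{unit}) with the invariant volume form. The complexification of a
homogeneous space $M$ of a connected compact Lie group has a polynomial parameterization
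if and only if $\pi_1(M)$ is finite.
\end{theorem}

The theorem includes the real and quaternionic Grassmannians of the symplectic and
orthogonal classes, and the principal chiral fields of all semisimple groups. The
difficulty met in Ref.~\onlinecite{IS2008} is nevertheless real. It concerns two further
properties of (\ref{DM}).

\begin{theorem}\label{T:nogo}
Let $\M=G/H$ be the complexification of a simply connected irreducible compact symmetric
space $M$, and let $\m$ be its tangent space at the base point $o$. The following are
equivalent:
(a) $M$ is Hermitian;
(b) there is an injective polynomial map $\C^n\to\M$;
(c) there is an $H$-equivariant polynomial map $\m\to\M$ that sends $0$ to $o$ and has an
invertible differential at $0$.
\end{theorem}

For the non-Hermitian spaces in Theorem~\ref{T:nogo}, we therefore need a map which has
constant Jacobian and yet is many-to-one. For maps from $\C^n$ to itself, the Jacobian
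conjecture asserted that this cannot happen. Alp\"oge \cite{Alpoge} disproved the
conjecture in July 2026. His example was generalized by Gallagher, explained
geometrically by Speyer and Tao, and developed further by Gao (see
Ref.~\onlinecite{Gao}). We take from this work one fact: a certain variety of cubics with
a marked simple root is an affine space \cite{Gao,vDdB,MMK}. It is restated as
Lemma~\ref{L:cubic}. The substitution $x+x^2y$ used below also occurs in van den Essen's
derivation of the example \cite{vdE}. Our contribution is to carry this mechanism from
$\C^n$ to curved spaces.

The closest general results known to us are those of Arzhantsev \cite{Arzhantsev} and
Kusakabe \cite{Kusakabe}. They give polynomial maps onto $G/H$, in the latter case from
$\C^{n+1}$. These maps use extra variables and are allowed to have critical points, so
they are not changes of variables in an integral.

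In Sec.~\ref{S:example} we recall the marked cubics and write an explicit
parameterization of spheres. Section~\ref{S:bundles} extends it to bundles of affine
lines. Theorem~\ref{T:main} is proved in Sec.~\ref{S:general}, where we also specify an
integration contour that makes the change of variables exact. The supersymmetric models
of the ten symmetry classes are treated in Sec.~\ref{S:super}, and the results are
summarized in Sec.~\ref{S:summary}. Theorem~\ref{T:nogo} is proved in
Appendix~\ref{A:nogo}.

Open and closed sets refer to the Zariski topology, except in Sec.~\ref{SS:contour}. An
open set is {\em big} if its complement has codimension at least two. \'Etale maps are
stable under composition and base change, and preimages of big open sets under them are
big. By the Quillen--Suslin theorem \cite{QS}, algebraic vector bundles on $\C^n$ are
trivial. The same then holds for principal $\C^*$- and $SL_2$-bundles and for bundles of
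affine spaces with affine transition functions.

\section{Explicit example: the $O(N)$ model and the $SU(2)$ chiral field}
\label{S:example}

\subsection{Cubics with a marked simple root}

Let $\mathcal R$ be the variety of pairs consisting of a polynomial
\be
P(t)=Ct^3+t^2+Bt+A
\ee
and a simple root $t\in\mathbb P^1$. We treat $P$ as a binary cubic, so $t=\infty$ is a
simple root exactly when $C=0$. Forgetting the root is an \'etale map
$\mathcal R\to\C^3$ of degree three. The counterexample to the Jacobian conjecture is
the following statement.

\begin{lemma}\label{L:cubic}
$\mathcal R$ is isomorphic to $\C^3$, with coordinates $X,Y,W$ defined by
\be
P'(t)=1/X,\qquad C=X+3X^2Y,\qquad t=-1/X+2Y+XW .
\label{XYW}
\ee
The plane $X=0$ corresponds to $t=\infty$.
\end{lemma}

{\em Proof.} Put $\nu=2Y+XW$ and $u=Xt=-1+X\nu$. Solving $P'(t)=1/X$ and $P(t)=0$ gives
the polynomials
\be
B=4\nu-3X\nu^2-9Yu^2,\qquad A=u\left[2\nu^2-3W+6Y\nu(u-1)\right].
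\ee
With the root $[u:X]$, they define a morphism $\C^3\to\mathcal R$. By (\ref{XYW}), it maps
$\{X\ne0\}$ bijectively onto the pairs with finite $t$. At $X=0$ we have $C=0$, $B=-Y$
and $A=3W+16Y^2$, a bijection onto the pairs with $t=\infty$. A bijective morphism of
smooth complex varieties is an isomorphism. \qed

\subsection{Parameterization of the sphere}
\label{SS:sphere}

For $N\ge4$, a linear change of coordinates brings the complexified sphere $S^{N-1}$ to
the form
\be
fg-ab=q,\qquad q=1-w\cdot w,\qquad w\in\C^{N-4}.
\label{quadric}
\ee
Its invariant volume form is $\omega=df\wedge db\wedge da\wedge d^{N-4}w/f$. For $N=4$
this variety is the group $SL_2(\C)$. We keep $w$, introduce three variables $x,y,z$, and
set
\begin{gather}
k=1+x(3y-2),\qquad f=1+xk,\qquad T=qx^3+f\,(-1+2xy+x^2z),\nonumber\\
b=\frac{1-2fT-3fkT^2}{x},\qquad
a=\frac{T\,(2fkT^2+fT-1)}{x^2},\qquad
g=\frac{q+ab}{f}.
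\label{explicit}
\end{gather}

The three quotients are polynomials. Indeed, modulo $x^2$ we have $fT\equiv-1+2x(y-1)$
and $fkT^2\equiv1-x(y-1)$, which settles $b$ and $a$. Modulo $f$, the variable $x$ is
invertible and $T\equiv qx^3$. Hence $b\equiv1/x$ and $a\equiv-qx$, so $f$ divides $q+ab$.

To find the Jacobian, put $t=T/x$. The formulas for $b$ and $a$ say that $t$ is a root of
\be
f(f-1)t^3+ft^2+bt+a
\label{cubic-sphere}
\ee
at which the derivative equals $1/x$. Modulo $df$, this gives $da=-dt/x-t\,db$ and
$db\wedge da=x^{-3}dx\wedge dt$. Since $f$ depends only on $x$ and $y$, with
$\partial_yf=3x^2$, and since $\partial_zt=xf$, we obtain
\be
\phi^*\omega=-3\,dx\wedge dy\wedge dz\wedge d^{N-4}w .
\ee
Thus (\ref{explicit}) is a polynomial parameterization of the sphere. Its degree is 34
for every $N$, and the subgroup $O(N-4)$ acts linearly.

\section{Auxiliary construction: bundles of affine lines}
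\label{S:bundles}

A {\em bundle of affine lines} is a Zariski locally trivial bundle with fiber $\C$ and
transition functions $\tau\mapsto\alpha\tau+\beta$. The group $SL_2$ is such a bundle
over the plane $(f,b)$ with the origin removed. The example above is the simplest case of
the following result.

\begin{proposition}\label{P:bundle}
Every bundle of affine lines over a big open subset of $\C^m$ has a polynomial
parameterization.
\end{proposition}

Write $(E,Z)$ for a bundle $E$ over $\C^m\setminus Z$, where $Z$ is closed of codimension
at least two. If $Z$ is empty, then $E\cong\C^{m+1}$. We shall reach this case by
repeatedly replacing $(E,Z)$ with a pair $(E',Z')$ that has an \'etale map $E'\to E$.

Some of the coordinates of $\C^m$, denoted by $s$, will be treated as parameters. We put
$\K=\C(s)$ and write $Z_\K$ for the generic fiber of $Z$ over the parameter space. It has
codimension at least two in the affine space over $\K$ with the remaining coordinates.

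\subsection{The elementary step}

\begin{lemma}\label{L:step}
Let the coordinates be $(s,c,w,b)$, where the lists $s$ and $w$ may be empty. Let
$f,e,h\in\K[c,w]$. Suppose that $f$ and $e$ are coprime, that both equal $1$ at $c=0$,
and that $f$ vanishes on $Z_\K$. Then there are $\gamma,\kappa\in\K^*$, a pair $(E',Z')$
with coordinates $(s,x,y,w)$, and an \'etale map $E'\to E$ with the following property.
Put $c=\gamma x+x^2y$. At every point of $Z'_\K$ we have $x\neq0$ and
\be
\text{either}\quad f=e=0,\qquad\text{or}\quad e\ne0\ \text{ and }\
\Big(c,\,w,\,\frac{h+\kappa/x}{e}\Big)\in Z_\K .
\label{alternative}
\ee
\end{lemma}

{\em Proof.} We first clear the denominators in $s$. Let $f_0\in\C[s][c,w]$ be a
$\K^*$-multiple of $f$ that is primitive, i.e., has no nonconstant factor in $\C[s]$.
Choose nonzero $d,g\in\C[s]$ such that $de$ and $dh$ are polynomials and $gf_0$ vanishes
on $Z$. Replace $(f,e,h)$ by
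\be
\big(dgf_0,\ \ de+c^Lf_0,\ \ dh\big),\qquad L>\deg_c e .
\ee
The new $e$ is primitive, and it is coprime to $f_0$ over $\K$. Hence the new $f$ and $e$
are coprime in $\C[s,c,w]$. Moreover, $f$ vanishes on $Z$, and at $c=0$ we have $e=d$ and
$f=\gamma e$ with a nonzero $\gamma\in\C[s]$. Over $\K$ the zero set of $f$ is unchanged,
and on it $e$ and $h$ have been multiplied by $d$. It therefore suffices to prove
(\ref{alternative}) for the new polynomials with $\kappa=1$; the original statement
follows with $\kappa=1/d$.

The set $\{f\ne0\}\subset\C^m$ is affine and has trivial Picard group, so $E$ is trivial
over it. Multiplying a fiber coordinate by a high power of $f$, we get a function $a$
that is regular on all of $E$ and is a fiber coordinate over $\{f\ne0\}$. In analogy with
(\ref{cubic-sphere}), attach to each point of $E$ the cubic
\be
P(t)=fec\,t^3+f\,t^2+(eb-h)\,t+a .
\ee
Let $\tilde E$ consist of the points of $E$ together with a simple root of $P$, where the
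root $t=\infty$ is admitted only if $fe\ne0$. The map $\tilde E\to E$ is \'etale. For
finite $t$, define
\be
x=1/P'(t),\qquad y=(c-\gamma x)/x^2 .
\ee
We claim that $(s,x,y,w)$ extends to a morphism $\tilde E\to\C^m$ which is a bundle of
affine lines over each of the following three open sets.

(i) {\em The set $fe\ne0$.} Here $(eb-h)/f$ and $a/f$ can replace $b$ and $a$ as
coordinates on $E$. Apply Lemma~\ref{L:cubic} to $P/f$. This part of $\tilde E$ becomes
the hypersurface $ec=X+3X^2Y$ in the variables $(s,c,w,X,Y,W)$, and $x=X/f$ is regular on
it. Write $f/e=\gamma+c\lambda$, where $\lambda$ is regular for $e\neq0$. The equation of
the hypersurface reads
\be
c=x\mu,\qquad \mu=\gamma+c\lambda+3f^2xY/e .
\ee
Therefore $y=\lambda\mu+3f^2Y/e$ is regular, and $\mu=\gamma+xy$. Conversely,
$c=\gamma x+x^2y$ and $Y=e[y-\lambda(\gamma+xy)]/3f^2$ are regular functions of
$(s,x,y,w)$. We obtain a trivial bundle with fiber coordinate $W$. This also extends the
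morphism to all points with $t=\infty$.

(ii) {\em The set $xf\ne0$.} The equation $P(t)=0$ determines $a$. The equation
$P'(t)=1/x$ reads $2ft+e\,(b+3fct^2)=h+1/x$. We obtain a trivial bundle with fiber
coordinate $b+3fct^2$.

(iii) {\em The set $U$ on which $xe\neq0$ and $(s,c,w,b_*)\notin Z$, where
$b_*=(h+1/x)/e$.} The two equations now determine $a$ and
\be
b=b_*-f\,(2t+3ect^2)/e
\ee
as functions on $U\times\C_t$. The point $(s,c,w,b)$ never lies in $Z$: either $f\ne0$,
or $b=b_*$. Hence $\tilde E|_U\to U\times\C_t$ is a base change of the affine morphism
$E\to(\C^m\setminus Z)\times\C_a$, and $\tilde E|_U\to U$ is affine. Its
scheme-theoretic fibers are affine lines. For $f\ne0$, the fiber has the coordinate $t$.
For $f=0$, we have $t=-xa$, and the fiber is that of $E$ over $(s,c,w,b_*)$. A morphism
of smooth varieties with fibers of the expected dimension is flat. By a theorem of
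Kambayashi and Miyanishi \cite{KM}, an affine faithfully flat morphism of finite type to
a smooth variety, all of whose fibers (including the generic one) are affine lines, is a
Zariski locally trivial bundle.

Let $Z'$ be the complement of the union of the three sets, and let $E'$ be the part of
$\tilde E$ over this union. Since $f=\gamma e$ at $x=0$,
\be
Z'\subset\{x=f=0\}\ \cup\ \{x\ne0,\ f=e=0\}\ \cup\ \{xe\ne0,\ (s,c,w,b_*)\in Z\}.
\ee
For $x\ne0$ we may use $c$ instead of $y$ as a coordinate, so each of these sets has
codimension at least two. The first has empty generic fiber, because $f|_{x=0}$ is a
nonzero polynomial in $s$. The other two give (\ref{alternative}). \qed

\subsection{A chain of projections}

If $eb=h$ on $Z_\K$, the second case in (\ref{alternative}) cannot occur. What remains is
the set $f=e=0$, whose equations involve one variable fewer. The next lemma prepares the
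iteration of this step.

\begin{lemma}\label{L:chain}
Let $Z_N$ be closed of codimension at least two in the affine $N$-space over $\K$,
$N\ge2$, and let $z_N$ be one of the coordinates. One can complete $z_N$ to a coordinate
system $z_1,\dots,z_N$ by linear forms with complex coefficients, and find
$f_i,e_i,h_i\in\K[z_1,\dots,z_{i-1}]$ for $2\le i\le N$, such that $f_i$ is monic in $z_1$,
$f_i$ and $e_i$ are coprime, and
\be
Z_i\subset\{f_i=0,\ e_iz_i=h_i\},\qquad\text{where}\quad Z_{i-1}=\{f_i=e_i=0\}.
\label{chain}
\ee
In particular, $Z_1$ is empty.
\end{lemma}

{\em Proof.} Suppose that $Z_i$ has been defined, and give it the reduced structure.
Project along a general direction, which may be taken complex because complex directions
are Zariski dense. Let $z_i$ be a coordinate along this direction; at the first step the
given $z_N$ will do. The projection is finite on $Z_i$ and maps the components of
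codimension two birationally onto distinct hypersurfaces. Thus it embeds $Z_i$ outside a
subset of codimension at least two in the $(i-1)$-space.

Take any $f_i\ne0$ that vanishes on the image. The cokernel of
$\K[z_1,\dots,z_{i-1}]\to\K[Z_i]$ is a finite module supported in codimension at least
two. By prime avoidance, its annihilator contains an element $e_i$ coprime to $f_i$. On
$Z_i$, the function $e_iz_i$ then equals a polynomial $h_i$ in the remaining coordinates.

At the end, add general multiples of $z_1$ to $z_2,\dots,z_{N-1}$. This preserves the
form of (\ref{chain}) and makes all $f_i$ monic in $z_1$ up to factors in $\K^*$. \qed

\subsection{Removing the exceptional set}

We now prove Proposition~\ref{P:bundle}; we may assume $m\ge2$. We show by descending
induction on $k$ that, after a replacement of the pair $(E,Z)$, there are $k$ parameters
$s$ for which $Z_\K$ is empty. For $k=m-1$ this holds by dimension. The case $k=0$ is the
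proposition.

Assume the statement for $k+1$ parameters $(s,z)$. Then $Z$ lies in a hypersurface
$g(s,z)=0$. Take the $k$ coordinates $s$ as parameters and put $N=m-k$. After a shift of
$z$, we may normalize $g\in\K[z]$ by $g(0)=1$. Choose the chain (\ref{chain}) for
$Z_N=Z_\K$ and $z_N=z$.

Lemma~\ref{L:step} requires a hyperplane on which $f$ and $e$ equal one. To create it,
apply that lemma with $c=z_N$, $b=z_1$ and $(f,e,h)=(g,1,0)$. The new coordinates are
$s$, $x$ and
\be
(v_2,\dots,v_N)=(z_2,\dots,z_{N-1},y).
\ee
The new $Z_\K$ lies in $\{x\ne0\}$, inside the preimage of the old one under
\be
z_1=\kappa/x,\qquad z_N=\gamma x+x^2y .
\ee
Make this substitution in (\ref{chain}). The $i$-th equation remains linear in $v_i$; for
$i=N$ the pair $(e_N,h_N)$ becomes $(x^2e_N,\,h_N-\gamma xe_N)$. Since $f_i$ is monic in
$z_1$, multiplication by a monomial in $x$ turns it into a polynomial equal to $1$ at
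$x=0$. Multiply $e_i$ and $h_i$ by a common power of $x$, so that both become polynomials
divisible by $x$, and then add $f_i$ to $e_i$. We obtain a chain of the form
(\ref{chain}) for the new $Z_\K$, in the coordinates $x,v_2,\dots,v_N$. In this chain
$f_i$ and $e_i$ are coprime and both equal $1$ at $x=0$.

We now pass through the stages $i=N,\dots,2$. At stage $i$, the coordinates are
$(s,u,v_2,\dots,v_i)$, where $u=(u_1,u_2,\dots)$. There is a nonzero polynomial
$p\in\K[u]$ divisible by $u_1$ such that
\be
Z_\K\subset\{f_i=0,\ e_iv_i=h_i\},\qquad\text{with $p(u)$ substituted for $x$}.
\label{stage}
\ee
This holds for $i=N$ with $u=u_1=p=x$.

Given (\ref{stage}), apply Lemma~\ref{L:step} with $c=u_1$, $b=v_i$ and the polynomials
$f_i,e_i,h_i$. The first two equal $1$ at $u_1=0$. They are still coprime, because the
nonconstant function $p$ is a flat map. The second case in (\ref{alternative})
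contradicts (\ref{stage}), so the new $Z_\K$ lies in $\{f_i=e_i=0\}$. Denote the two new
coordinates by $x',y'$ and take
\be
u'=(x',y',u_2,\dots),\qquad p'(u')=p(\gamma'x'+x'^2y',u_2,\dots).
\ee
The polynomial $p'$ is nonzero and divisible by $x'$, so we have reached stage $i-1$.
After stage $2$, the set $Z_\K$ lies in $\{f_2=e_2=0\}$, which is empty. This completes
the induction. \qed

\section{General construction: homogeneous target spaces}
\label{S:general}

Passing to finite coverings, we may assume that $G$ is simply connected and $H$ is
connected. Then $\M=G/H$ has an invariant volume form $\omega$. Most spaces are covered by
the following criterion, which we prove in the next two subsections.

\begin{proposition}\label{P:criterion}
Suppose that a three-dimensional unipotent subgroup $V\subset G$ has three-dimensional
orbits on a big open subset of $\M$. Then $\M$ has a polynomial parameterization.
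\end{proposition}

For $n=3$, an open orbit of $V\cong\C^3$ is a parameterization. We assume $n\ge4$ and put
$m=n-2$.

\subsection{A map with a linear Jacobian}

Choose a basis $\xi,\eta,\eta'$ of the Lie algebra of $V$ with $\xi$ central and
$[\eta,\eta']=\varkappa\xi$, where $\varkappa$ may vanish. The $(m-1)$-form
$\sigma=\omega(\xi,\eta,\eta',\cdot)$ is decomposable, and it is nonzero on a big open set.

We need a polynomial map $\Psi:\C^m\to\M$ such that $\Psi^*\sigma$ is nonzero on a big
open set. Since $G$ is generated by unipotent one-parameter subgroups, some product of
them is a dominant polynomial map to $G$. The product of two independent copies of this
map is a submersion wherever one of the copies is. We thus get a map $\Phi:\C^N\to\M$
that is a submersion on a big open set. At each point of a possibly smaller big open set,
$\Phi^*\sigma$ is a product of $m-1$ independent covectors. Its pullback by a linear map
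$L:\C^m\to\C^N$ vanishes when an $(m-1)\times m$ matrix has nonmaximal rank, which is a
condition of codimension two on $L$. Consequently, the triples $(z,z_0,L)$ for which the
pullback of $\sigma$ by $\Psi(z)=\Phi(z_0+Lz)$ vanishes at $z$ have codimension at least
two. A general choice of $(z_0,L)$ gives the required $\Psi$.

Choose affine coordinates $(c,T,w)$ on $\C^m$, with $w\in\C^{m-2}$, such that
\be
\Psi^*\sigma\big|_{T=0}=\eps(c,w)\,dc\wedge d^{m-2}w,\qquad \eps(0,0)\ne0 .
\ee
Let $\ell$ be a linear form in $(c,T,w)$. Substitute $T=c^5t$, write
$\psi(c,t,w)=\Psi(c,c^5t,w)$, and define a map of the $n$ variables $(c,t,w,b,b')$ by
\be
F=\exp[(a+b'\ell)\,\xi]\,\exp(b\eta)\,\exp(b'\eta')\;\psi ,\qquad a=-(ct^3+t^2+bt).
\label{F}
\ee
If $v$ denotes the product of the three exponentials, then
\be
v^{-1}dv=\left[d(a+b'\ell)+\varkappa\,b'\,db\right]\xi+db\;\eta+db'\,\eta' .
\label{MC}
\ee
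By invariance, $F^*\omega$ is obtained by evaluating $\omega$ on
$(v^{-1}dv)\psi+d\psi$. The variables $b$ and $b'$ occur undifferentiated only in the
coefficient of $\xi$, to first degree, and $\xi$ can enter $\omega$ only once. The
Jacobian $r$ of $F$ therefore has the form
\be
r=j+eb+e'b',\qquad e=-\delta(t),\qquad e'=\delta(\ell)+j' .
\label{r}
\ee
Here $j,j',e,e'$ are polynomials in $(c,t,w)$, and $j'$ does not depend on $\ell$. The
vector field $\delta$ is defined as follows: for a function $g(c,t,w)$, the coefficient
of the coordinate volume form in $dg\wedge db\wedge db'\wedge\psi^*\sigma$ is $\delta(g)$.

At $c=0$ we have $e=\pm\eps(0,w)\not\equiv0$. Every component of $\{e=0\}$ therefore
meets the region $c\ne0$. In this region $(c,T,w)$ are coordinates, and $\delta$ vanishes
on no hypersurface. For a general $\ell$, the polynomial $e'$ thus vanishes identically
on no component of $\{e=0\}$. We fix such an $\ell$, so that $e$ and $e'$ are coprime.

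The map $F$ is \'etale on the set
\be
\Omega=\{r\ne0,\ (e,e')\ne(0,0)\}\subset\C^n .
\ee
By (\ref{r}), $\Omega$ is a bundle of affine lines over a big open subset of the space
$\{(c,t,w,r):r\ne0\}$, and $b'$ is a coordinate on its generic fiber.
Proposition~\ref{P:bundle} does not apply yet, because $r$ runs over $\C^*$. We shall
add a divisor at $r=\infty$.

\subsection{The divisor at infinity}

Put $\zeta=1/t$ and use $(\zeta,a,b,b',w)$ as a second, birationally equivalent, set of
coordinates. In this chart
\be
c=-\zeta-b\zeta^2-a\zeta^3,\qquad T=c^5/\zeta=O(\zeta^4)
\ee
are polynomials, so $F$ is again a polynomial map. The symbol $O(\zeta^k)$ refers to the
order of a rational function along $\zeta=0$. The Jacobian of $F$ in this chart is
$\pm\zeta r$.

Replacing $T$ by zero changes this Jacobian by $O(\zeta^3)$, and hence changes $r$ by
$O(\zeta^2)$. For $T=0$, Eq.~(\ref{MC}) shows that the pullback of $\omega$ is
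$\pm\eps\,da\wedge db\wedge db'\wedge dc\wedge d^{m-2}w$. Absorbing a sign into $\eps$, we
find
\be
r=\eps(c,w)\,\rho+O(\zeta^2),\qquad
\rho=3ct^2+2t+b=-\frac1\zeta-2b-3a\zeta .
\label{r-asympt}
\ee
In particular, $F$ is \'etale at a general point of $\zeta=0$. We also have
\be
\frac1c=-\frac1\zeta+b+(a-b^2)\zeta+O(\zeta^2).
\label{c-asympt}
\ee
Write $\eps=\eps_0(w)+\eps_1(w)c+\dots$ and define
\be
x=\frac1r,\qquad y=\frac{c-\eps_0x}{x^2},\qquad
\tau=\frac1c\Big(3t+\frac2c+\frac r\eps\Big).
\ee
Equations (\ref{r-asympt}) and (\ref{c-asympt}) give
\be
x=-\zeta/\eps_0+O(\zeta^2),\qquad y=\eps_0(\eps_1-3\eps_0b)+O(\zeta),\qquad
\tau=a+2b^2+O(\zeta).
\ee
The functions $w,x,y,\tau,b'$ generate the function field. Along $\zeta=0$, the function
$x$ has a simple zero, while the others are generically regular and have algebraically
independent restrictions. The order along $\zeta=0$ therefore coincides with the $x$-adic
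order on $\C(w,x,y,\tau,b')$.

We use the following gluing rule. Let $D$ be an irreducible divisor in a smooth variety,
let a bundle of affine lines be given over a big open subset of the complement of $D$,
and fix a coordinate on its generic fiber. There is an open set $U$ meeting $D$ such that
this coordinate trivializes the bundle over $U\setminus D$. Gluing in $U\times\C$ extends
the bundle to a big open subset of the whole variety.

Start from $E_0=\C^m$ with coordinates $(w,x,y)$. Its part $x\ne0$ is the space
$\{(c,w,r):r\ne0\}$. Over this part take the trivial bundle with coordinate $t$, and
extend it across $x=0$ by the coordinate $\tau$. Call the result $E_1$. Next extend the
bundle $\Omega$ across the divisor $D_1=\{x=0\}\subset E_1$ by the coordinate $b'$. Call
the result $E_2$, and the added divisor $D_2$.

The functions $\zeta,a,b,b',w$ are polynomials in $b'$ whose coefficients are rational
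functions on $E_1$; for $b$ and $a$ this follows from (\ref{r}) and (\ref{F}). They have
nonnegative $x$-adic order, so the coefficients are regular at a general point of $D_1$.
After deleting the fibers over a proper closed subset of $D_1$, these functions are
regular near all of $D_2$. Thus $F$ extends to a morphism $E_2\to\M$.

This morphism is \'etale on $E_2\setminus D_2=\Omega$. It is also \'etale at a general
point of $D_2$, because $D_2$ and $\{\zeta=0\}$ have the same local ring. The zeros of a
Jacobian form a divisor, so the morphism is \'etale everywhere.

By Proposition~\ref{P:bundle}, there is an \'etale map $\C^{n-1}\to E_1$. The pullback of
$E_2$ by this map is a bundle of affine lines over a big open subset of $\C^{n-1}$. A
second application of Proposition~\ref{P:bundle} gives \'etale maps $\C^n\to E_2\to\M$.
This proves Proposition~\ref{P:criterion}. \qed

\subsection{Three special families}
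\label{SS:special}

The remaining spaces will be reduced to three families.

{\em Spheres} of dimension at least three were parameterized in Sec.~\ref{SS:sphere}.

{\em Quotients by Levi subgroups.} Let $H$ be the common Levi factor of two opposite
parabolic subgroups, with nilradicals $\mathfrak n_\pm$. By the Bruhat decomposition,
\be
\mathfrak n_+\oplus\mathfrak n_-\ni(b,\bar b)\ \mapsto\ \exp(b)\exp(\bar b)\,H
\label{bigcell}
\ee
is an open embedding. This is the DM parameterization. It covers $S^2$ and
$\C P^k$.

{\em Quaternionic projective spaces.} The complexification of $\mathbb HP^k$ consists of
the nondegenerate two-planes in the symplectic space $\C^{2k+2}$. Fix a vector $v_0\ne0$.
The planes with a basis $u,v$ such that
\be
\langle v,v_0\rangle=0,\qquad v\notin\C v_0,\qquad
\langle u,v_0\rangle=\langle u,v\rangle=1
\ee
form an open subset. Such a plane determines $v$, and it determines $u$ modulo $\C v$. The
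open subset is thus a bundle of affine spaces over the space of vectors $v$, which is
$(\C^{2k}\setminus0)\times\C$. Proposition~\ref{P:bundle} parameterizes this base, and the
pullback of the bundle to $\C^{2k+1}$ is trivial.

\subsection{Proof of Theorem \ref{T:main}}

We argue by induction on the number of simple factors of $G$. A factor contained in $H$
may be dropped. We may therefore assume that $\h$ acts faithfully on $\m=\g/\h$. This
representation is orthogonal.

{\em Splitting off a factor.} Let $G=G_1\times G_2$ with $G_1$ simple, and let $\bar H$ be
the projection of $H$ to $G_1$. Suppose that $G_1/\bar H$ has a polynomial
parameterization, and that $H$ has a normal subgroup $H_1\subset G_1$ with
\be
\bar H/H_1\cong 1,\quad \C^*,\quad\text{or}\quad SL_2 .
\label{special}
\ee
The principal bundle $G_1/H_1\to G_1/\bar H$ becomes trivial over an affine space, so the
parameterization lifts to $G_1/H_1$. By induction, $G_2/(H\cap G_2)$ has a polynomial
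parameterization. Combine the two maps through
\be
G_1/H_1\times G_2/(H\cap G_2)\to G/H .
\ee
The fibers of $G/H\to G_1/\bar H$ are $G_2$-orbits with stabilizer $H\cap G_2$. The
combined map is \'etale on the base and on the fibers, so it parameterizes $G/H$.

If $G$ has a factor $G_1=SL_2$, this argument applies with $H_1=1$: the space $G_1/\bar H$
is a point or the complexification of $S^2$ or $S^3$. From now on, $G$ has no such
factor. It then contains a three-dimensional unipotent subgroup $V$.

{\em The general case.} Suppose that every nonzero nilpotent element of $\h$ has rank at
least four on $\m$. At a zero of the vector field of a nonzero $\xi\in\mathrm{Lie}\,V$,
the linearization of the field is the action on $\m$ of a conjugate of $\xi$ lying in
$\h$. Hence the zero set has codimension at least four. The directions of $\xi$ form a
projective plane, so the union of these zero sets has codimension at least two.
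Proposition~\ref{P:criterion} applies.

{\em Elements of rank two.} Since ranks in an orthogonal representation are even, it
remains to treat a nilpotent $\xi\in\h$ of rank two on $\m$. We use the following standard
facts about a simple Lie algebra \cite{CM}. The orbit of a long root vector lies in the
closure of every nonzero nilpotent orbit. Except in $\mathfrak{sl}_2$, this orbit has
dimension at least four, and the coroot of a long root has the eigenvalue $1$ in the
adjoint representation. Its eigenvalue $2$ is always simple.

The rank cannot increase in the closure of an orbit, and the action is faithful. We may
thus take $\xi$ to be a long root vector of a simple ideal $\h_1\subset\h$. Let $\chi$ be
the coroot. Under the corresponding $\mathfrak{sl}_2$, the nontrivial part of $\m$ is
either one triplet or two doublets.

The triplet is impossible. In that case all eigenvalues of $\chi$ are even on $\m$, on
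$\h\subset\mathfrak{so}(\m)$, and so on $\g$. This forces $\h_1=\mathfrak{sl}_2$, and then
the $G$-orbit of $\xi$ has dimension four. As $G$ has no factor $SL_2$, the element $\xi$
is conjugate to a long root vector of one simple factor of $\g$. But then $\chi$ has the
eigenvalue $1$ on $\g$.

For two doublets, the eigenvalue $2$ of $\chi$ on $\g$ is simple. Hence $\xi$ lies in one
simple factor $\g_1$, and so does $\h_1$. Let $H_1\subset G_1$ be the corresponding
connected group and $\hat H$ the identity component of its normalizer in $G_1$. The
tangent space of $G_1/\hat H$ is the nontrivial part of the $\h_1$-module $\m$. It is an
orthogonal representation of Dynkin index two, where a doublet has index one. By the
table of indices \cite{Dynkin}, such a representation is one of the following:
\begin{itemize}
\item the defining representation of $\mathfrak{sl}_k$ or $\mathfrak{sp}_{2k}$ plus its
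dual;
\item the vector representation of $\mathfrak{so}_k$, $k\ge5$, up to triality;
\item the spinor representation of $\mathfrak{so}_7$, or the seven-dimensional
representation of the exceptional algebra of type ${\rm G}_2$.
\end{itemize}
In each case the compact form of $H_1$ is transitive on the real unit sphere.

The compact form of $G_1/\hat H$ is therefore isotropic: the stabilizer is transitive on
the unit tangent vectors. By the classification of Wang and Tits \cite{WangTits}, the
isotropic pairs with a simply connected compact simple group and a connected stabilizer
are
\begin{gather}
(Spin(k+1),Spin(k)),\qquad ({\rm G}_2,SU(3)),\qquad (Spin(7),{\rm G}_2),\nonumber\\
(SU(k+1),U(k)),\qquad (Sp(k+1),Sp(k)\times Sp(1)),\qquad ({\rm F}_4,Spin(9)).
\end{gather}
The last pair is excluded, since its isotropy representation has index four. In the
others, $H_1$ is a simple normal subgroup of $\hat H$ transitive on the sphere, so
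$\hat H/H_1$ is $1$, $\C^*$ or $SL_2$. The group $\bar H$ is connected and reductive, and
$H_1\subset\bar H\subset\hat H$. Thus (\ref{special}) holds. In its three cases,
$G_1/\bar H$ is respectively a complexified sphere, a quotient by a Levi subgroup, or a
complexified quaternionic projective space. These were parameterized in
Sec.~\ref{SS:special}, so we can split off $G_1$. This completes the induction.

{\em The fundamental group.} Let $\M=G/H$ now be the complexification of a homogeneous
space $M$ of any connected compact group, so that $G$ is reductive. The quotient
$G/([G,G]H)$ is a torus. If it is trivial, the semisimple group $[G,G]$ is transitive.
Then $\pi_1(M)$ is finite, and $\M$ has a polynomial parameterization. Otherwise $M$
fibers over a torus with connected fibers, and $\pi_1(M)$ is infinite. Polynomial maps
from $\C^n$ to a complex torus are constant, so no polynomial map to $\M$ has dense
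image. \qed

\subsection{Integration contour}
\label{SS:contour}

Perturbation theory needs only a neighborhood of one point, and a translation by $G$ puts
any chosen point of $\M$ in the image of $\phi$. Beyond perturbation theory, the
integration region has to be restricted, as for the DM parameterization \cite{IS2008,MH}.

Let $G$ be semisimple and $H$ connected. Let $M\subset\M$ be the compact real form or, for
a symmetric space, its noncompact dual. Normalize $\omega$ so that it restricts to the
invariant measure $DQ$ on $M$. Since $M$ is connected, real-analytic and Zariski dense, it
meets the complement of $\phi(\C^n)$ in a null set. Over the rest of $M$, the map $\phi$
has a semialgebraic section, which is smooth outside a closed subset of lower dimension
\cite{BCR}. The image of the smooth part is a real $n$-dimensional submanifold
$\Gamma\subset\C^n$ with finitely many components. It is mapped diffeomorphically onto an
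open subset of $M$ of full measure. With the orientation induced from $M$,
Eq.~(\ref{unit}) gives
\be
\int_M\mathcal F(Q)\,DQ=\int_\Gamma\mathcal F(\phi(z))\,dz_1\wedge\dots\wedge dz_n
\label{exact}
\ee
for every integrable $\mathcal F$. Applied at each site, this identity is an exact change
of variables for the NLSM on any finite lattice.

\section{Supersymmetric sigma-models: the ten symmetry classes}
\label{S:super}

The complex target superspaces of disordered systems \cite{Zirnbauer} are listed in
Table~\ref{Tab}. We consider one connected component, and replace the stabilizer by its
identity component, which is a finite covering. Setting the odd variables to zero leaves
an ordinary homogeneous space $G/H$ of reductive groups, called the body. The last column
of the table is the dimension $k$ of the torus $G/([G,G]H)$. It counts the two
determinants in the chiral classes, and the factor $SO(2)$ in the smallest models of
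classes CI and DIII.

\begin{table}[h]
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Class & Target superspace & $k$\\
\hline
A & $GL(p_1+p_2|q_1+q_2)/GL(p_1|q_1)\times GL(p_2|q_2)$ & $0$\\
AI, AII & $OSp(2p_1+2p_2|2q_1+2q_2)/OSp(2p_1|2q_1)\times OSp(2p_2|2q_2)$ & $0$\\
C, B/D & $OSp(2p|2q)/GL(p|q)$ & $0$\\
CI, DIII & $OSp(p|2q)$ & $0$ if $p\ne2$;\ \ $1$ if $p=2$\\
AIII & $GL(p|q)$ & $2$\\
BDI, CII & $GL(p|2q)/OSp(p|2q)$ & $2$\\
\hline
\end{tabular}
\caption{Target superspaces and the number $k$ of exponentials. All the indices are
positive integers.}
\label{Tab}
\end{table}

\begin{theorem}\label{T:super}
Each connected component of a superspace in Table~\ref{Tab}, of dimension $n|m$, has a
parameterization by $\C^{n|m}$ with unit Berezinian of the form
\be
Q=e^{\Theta}\cdot Q' .
\label{superparam}
\ee
Here $Q'$ is a polynomial map to the superspace, and $\Theta$ is a polynomial with values
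in a $k$-dimensional commutative Lie algebra of symmetries. The invariant metric is
polynomial in these variables. If $k=0$, the parameterization itself is polynomial.
\end{theorem}

{\em Proof.} The projection of the body to $G/([G,G]H)$ is given by $k$ invertible
functions. Extend them to even functions on the superspace, and let $\mathcal N$ be the
subspace on which they equal one. It is a smooth affine supervariety whose body is
homogeneous under $[G,G]$. Choose a $k$-dimensional central torus $S\subset G$ that maps
onto $G/([G,G]H)$. The action map from $S\times\mathcal N$ to the superspace is \'etale.

A smooth affine supervariety is split: its functions form the exterior algebra of a vector
bundle on the body. Pull this bundle back by the parameterization of the body of
$\mathcal N$ from Theorem~\ref{T:main}. It becomes trivial, so we obtain an \'etale map
$Q':\C^{n-k|m}\to\mathcal N$. Letting $\Theta$ run over the Lie algebra of $S$, we get a
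map (\ref{superparam}) whose differential is everywhere invertible.

By invariance of the measure, its Berezinian $J$ does not depend on $\Theta$. It is an
invertible even polynomial, that is, a nonzero constant plus a nilpotent. Let $z_1$ be one
of the $n$ even coordinates. The substitution
\be
z_1\mapsto\int_0^{z_1}J\,dz_1 ,
\ee
with all the other coordinates fixed, has Berezinian $J$. It differs from a rescaling by
terms at least quadratic in the odd variables, so it has a polynomial inverse. Composing
with this inverse makes the Berezinian equal to one. Finally,
$e^{-\Theta}dQ=d\Theta\cdot Q'+dQ'$ is polynomial, and so is the invariant metric. \qed

For $k>0$, a purely polynomial parameterization is impossible, because the body maps onto
a torus. Theorem~\ref{T:super} is a statement about the action and the measure. We do not
prove an analogue of (\ref{exact}) for superintegrals, where the boundary of the contour
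may contribute.

\section{Summary}
\label{S:summary}

The DM parameterization is polynomial, has unit Jacobian, is injective, and is covariant
under the unbroken symmetry. We have determined how far these properties extend.

\begin{itemize}
\item The first two can be achieved together for a homogeneous space of a connected compact
group exactly when its fundamental group is finite. With a suitable contour, the change
of variables is exact on any finite lattice.

\item They can also be achieved for the supersymmetric models of the orthogonal and
symplectic classes. All ten classes admit variables with a flat measure and a polynomial
metric, with at most two exponentials in $Q$.

\item For a simply connected irreducible compact symmetric space, a polynomial
parameterization can be injective or covariant only if the space is Hermitian. This
accounts for the special position of the classes A, C and B/D.
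\end{itemize}

We have not bounded the degrees in general, and we do not claim that the new variables
shorten diagrammatic calculations. The lowest possible degree is an open question even
for $SU(2)$. We also do not know whether the parameterizations can be made surjective.

\appendix

\section{Injective and covariant parameterizations}
\label{A:nogo}

Here we prove Theorem~\ref{T:nogo}. We take $G$ simply connected, so that $H$ is
connected. The space $M$ is Hermitian exactly when $H$ is not semisimple \cite{Helgason}.
In that case $H$ is a Levi subgroup, and (\ref{bigcell}) has both properties (b) and (c).

Suppose that (b) holds and $H$ is semisimple. An injective morphism between smooth
complex varieties of equal dimension is an open embedding. Its image is affine, so the
complement is a divisor or is empty. The Picard group of $G/H$ is the character group of
$H$, which is trivial. A nonempty complement would thus be the zero set of a regular
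function, which would restrict to a nonconstant polynomial without zeros on $\C^n$. Hence
$\M\cong\C^n$. This is impossible, since $\M$ retracts onto the closed manifold $M$.

Suppose that (c) holds. Let $\mathfrak a\subset\m$ be a Cartan subspace and $L$ its
centralizer in $H$. By equivariance, $\mathfrak a$ is mapped into the component through $o$
of the fixed set of $L$. This component is smooth, with tangent space $\m^L$. If
$\m^L=\mathfrak a$, the component is the torus $\exp(\mathfrak a)\,o$. The map is then
constant on $\mathfrak a$, contrary to the assumption on its differential. Therefore $L$
fixes a nonzero vector in some restricted root space $\g_\alpha$.

If $\dim\g_\alpha>1$, the compact form of $L$ is transitive on the unit sphere of the real
root space \cite{Kostant}, and there is no fixed vector. Hence $\dim\g_\alpha=1$. For every
restricted root $\beta$, the group $L$ contains $\exp(\pi i\beta^\vee)$, which acts on
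$\g_\alpha$ as $(-1)^{\langle\alpha,\beta^\vee\rangle}$. All the integers
$\langle\alpha,\beta^\vee\rangle$ are thus even. In an irreducible root system this happens
only for a longest root of $C_r$ or $BC_r$, where $C_1=A_1$. By Moore's criterion
\cite{Moore} (see also the tables in Ref.~\onlinecite{Helgason}), an irreducible symmetric
space is Hermitian if and only if its restricted root system is $C_r$ or $BC_r$ and the
longest roots have multiplicity one. This proves (a). \qed

\end{document}
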